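# The Least Current That Starts and Sustains Firing in the Transcritical Phase Portrait

Claude

*Autonomous unpublished manuscript*

## Abstract

Fifteen years ago, Franci, Drion, Seutin and Sepulchre showed that calcium channels bring a transcritical singularity into the phase portrait of a neuron. They condensed this portrait into a quadratic hybrid model with one calcium parameter. Its thresholds have since been analysed for constant currents and a small time-scale ratio $\epsilon$. We ask for the least peak current that makes the neuron fire when the waveform is free and hyperpolarization is unrestricted. For the hybrid model, with a recovery nullcline flatter than the ascending branch of the voltage nullcline and a high enough spike cutoff, we answer in closed form for every $\epsilon>0$. For resets satisfying explicit inequalities, we also find the least peak current that sustains firing, up to an explicit error that vanishes on a line of resets.

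The calcium switch turns out to consist of two transitions. At low calcium, inhibition lowers the threshold, but only to a finite bound. At high calcium, no waveform lowers it, and the neuron behaves as a relay with hysteresis. Between them lies a window, of width proportional to $\epsilon$, with neither effect. For small $\epsilon$ and near the switch, the threshold formulas extend, to all orders in $\epsilon$, to smooth planar models with the same nullcline geometry. As an illustration, the published thalamocortical model has a stable low-calcium rest state up to the current $47.26$, whereas its threshold over all waveforms is $9.99$.

## 1 Introduction

The threshold of a neuron depends on the waveform used to measure it. A current that is ineffective when raised slowly can trigger a spike when it follows a hyperpolarization. Rubin, Signerska-Rynkowska and Touboul [9] proved that such facilitation is a general property of hybrid models organized by a fold. Firing below rheobase was recently mapped numerically for a family of transient inputs [1]. Stimuli optimized numerically for root mean square current [5] or supplied energy [11] also begin with an inhibitory phase.

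The phase portrait introduced by Franci, Drion, Seutin and Sepulchre [4] sets a limit on this effect. Its recovery variable is inhibitory above the transcritical singularity and excitatory below it, so lowering that variable helps only up to a point. This raises a question that has no finite answer in the quadratic fold model: *what is the smallest peak current with which any waveform can make the neuron fire?*

The existing theory of this portrait concerns constant currents. In [4, 6], the current that terminates spiking is obtained for small $\epsilon$ from the theorem of Krupa and Szmolyan [8]. De Maesschalck [3] studied the associated canard cycles in the generic case. These results require a nonzero slow drift at the singularity. That drift vanishes at the switch between restorative and regenerative excitability identified in [7], where simulations show a passage through Type I firing [12]. Moreover, the thalamocortical example of [4] uses $\epsilon=1$.

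The present paper treats arbitrary waveforms and covers the switch itself. For the hybrid model, under the slope and cutoff conditions of Section 2, it also covers every $\epsilon>0$. The starting point is that this model has two straight canards. Such a line is known for the truncated normal form with constant slow drift [8]. We show that the lines persist with the full recovery dynamics, and that they decide the response to time-varying inputs. We then extend the resulting threshold formulas to smooth planar models, for small $\epsilon$ and near the switch. All proofs are in the Supplementary material.

## 2 Two straight lines organize the transcritical hybrid model

The model of [4], including its fitting parameter $b\in\mathbb R$, is

$$
\dot v=v^2+bvw-w^2+I(t),\qquad \dot w=\epsilon(av-w+w_0). \tag{1}
$$

A spike occurs when $v$ reaches $v_{th}$. The state is then reset to $(c,d)$, with $c<v_{th}$. Decreasing $w_0$ corresponds to increasing the calcium conductance.

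Put $s=\sqrt{b^2+4}$, $p=(s+b)/2$ and $q=(s-b)/2$, so that $v^2+bvw-w^2=(v+pw)(v-qw)$. We always assume

$$
\epsilon>0,\qquad 0<a<1/q .
$$

For $b=0$ this is the range $0<a<1$ considered in [4]. The constants

$$
\alpha=\epsilon(1-aq),\qquad \beta=\epsilon(1+ap),\qquad D=(1-aq)(1+ap)=1+ab-a^2
$$

are then positive.

The point $(v,av+w_0)$ is an equilibrium for the constant current

$$
\mathcal I(v)=I_{SN}-D(v-v_{SN})^2,\qquad I_{SN}=\frac{s^2w_0^2}{4D},\qquad v_{SN}=\frac{(2a-b)w_0}{2D}.
$$

It is a saddle if $v>v_{SN}$. We call it a *rest state* if $v\le v_{SN}$. Every stable equilibrium, at any holding current, is thus a rest state.

**Lemma 1.** *For every input, the coordinates $X=v+pw+p\beta/s$ and $Y=v-qw+q\alpha/s$ transform (1) into*

$$
\dot X=X(Y-\alpha)+I(t)-I_-,\qquad \dot Y=Y(X-\beta)+I(t)-I_+, \tag{2}
$$

*where*

$$
I_+=q\epsilon w_0-\frac{q^2\epsilon^2D}{s^2},\qquad I_-=-p\epsilon w_0-\frac{p^2\epsilon^2D}{s^2}.
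$$

*Let $v_+$ and $v_-$ be the voltages at which the lines $Y=0$ and $X=0$ meet the $w$-nullcline. With $w_+=2q\epsilon D/s^2$ and $w_-=-2p\epsilon D/s^2$,*

$$
v_\pm=v_{SN}\pm\frac{s}{2D}(w_0-w_\pm),\qquad I_\pm=\mathcal I(v_\pm)=I_{SN}-\frac{s^2}{4D}(w_0-w_\pm)^2 . \tag{3}
$$

The subthreshold dynamics are therefore a forced Lotka–Volterra system. The ascending line $Y=0$ is invariant when $I=I_+$, and it governs the return from a hyperpolarization. The descending line $X=0$ is invariant when $I=I_-$, and it governs the return from a spike. For $b=0$,

$$
I_{SN}=\frac{w_0^2}{1-a^2},\qquad I_\pm=\pm\epsilon w_0-\frac{\epsilon^2(1-a^2)}4,\qquad w_\pm=\pm\frac{\epsilon(1-a^2)}2 .
$$

Our two thresholds are read on the steady-state curve:

$$
\begin{aligned}
v_{on}&=\max(v_{SN},v_+), & I_{on}&=\mathcal I(v_{on}),\\
v_{off}&=\max(v_{SN},v_+,v_-), & I_{off}&=\mathcal I(v_{off}).
\end{aligned} \tag{4}
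$$

We assume from now on that $v_{th}>v_{off}$.

## 3 The calcium switch consists of two transitions

For a state $x$ below the cutoff, define

$$
\Theta(x)=\inf\{J:\ \text{some input with } I(t)\le J \text{ for all } t\ge0 \text{ produces a spike from } x\}.
$$

At a rest state, $\Theta$ is the least peak current that starts firing. At the reset point, it is the least peak current that sustains firing. By (3), the currents (4) take the following values.

| Mode | Range | $I_{on}$ | $I_{off}$ |
|---|---|---|---|
| Low calcium | $w_0>w_+$ | $I_+<I_{SN}$ | $I_+<I_{SN}$ |
| Window | $w_-\le w_0\le w_+$ | $I_{SN}$ | $I_{SN}$ |
| High calcium | $w_0<w_-$ | $I_{SN}$ | $I_-<I_{SN}$ |

**Theorem 1.** *Under the assumptions of Section 2, $\Theta(x)=I_{on}$ at every rest state $x$. More precisely:*

1. *From a rest state, no input with $I(t)\le I_{on}$ produces a spike.*
2. *If $J>I_{on}$, then from any state a suitable rectangular hyperpolarizing pulse, followed by the constant current $J$, produces a spike.*
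3. *From any state, every input with $\int_0^t(I-I_{SN})\to+\infty$ produces a spike.*

In terms of peak current, no resonant train or other waveform improves on a single pulse followed by a step.

The theorem also decides rebound. A neuron resting at a holding current $I_0<I_{SN}$ can be made to fire by inhibition alone if and only if

$$
w_0>w_+\quad\text{and}\quad I_0>I_+ .
$$

The rest state is stable for $I_0$ slightly above $I_+$, so this is not an effect of instability. The finite bound is due to the lower branch of the voltage nullcline: with the fold equation $\dot v=v^2-w+I$, one has $\Theta\equiv-\infty$ (Section S.2).

The second threshold involves the reset. Put

$$
u_0=d-av_{off}-w_0,\qquad \xi_0=c-v_{off}+pu_0,\qquad \sigma=\frac{s\max(0,\,w_--w_0)}{1+ap},
$$

and let $A=\sigma+|\xi_0|$ and $B=su_0$. In the high-calcium mode, $\xi_0$ is the value of $X$ at the reset point.

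**Theorem 2.** *Assume in addition that $B>A$ and $v_{th}>v_{off}+|\xi_0|$. Set $\eta=0$ if $\xi_0=0$, and otherwise*

$$
\eta=\frac{|\xi_0|(B-A)}{e^{\Lambda}-1},\qquad \Lambda=\frac{B-A-A\log(B/A)}{\beta}.
$$

*Then $|\Theta(c,d)-I_{off}|\le\eta$. Moreover, starting from $(c,d)$:*

1. *No input with $I(t)\le I_{off}-\eta$ produces a spike. If $\xi_0\le0$, this holds with $\eta$ replaced by $0$.*
2. *If $w_0\le w_-$, every input with $\inf I>I_-+\eta$ produces infinitely many spikes. If $\xi_0\ge0$, this holds with $\eta$ replaced by $0$.*

The condition $B>A$ asks that a spike leave the recovery variable sufficiently activated. As $\epsilon\to0$, the error $\eta$ is exponentially small, provided $B-A$ stays bounded away from zero.

For such resets, the high-calcium neuron is a relay. At rest, it ignores every input below $I_{SN}$. Once it has fired, it keeps firing under every input that stays above a level greater than $I_-+\eta$. In particular, additional excitation cannot switch it off. Up to $\eta$, the width of the hysteresis loop is

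$$
I_{SN}-I_-=\frac{s^2}{4D}(w_0-w_-)^2 .
$$

If the reset lies on $X=0$, the hybrid saddle-homoclinic orbit of [4] occurs exactly at $I=I_-$, with no smallness condition on $\epsilon$ (Section S.3).

## 4 Smooth planar models near the switch

Consider now

$$
\dot v=f(v,w,\lambda)+I(t),\qquad \dot w=\epsilon g(v,w,\lambda) \tag{5}
$$

on the strip $v\le v_{th}$, $w_1\le w\le w_2$, where $v_{th}>0$ and $w_1<0<w_2$. The functions $f$ and $g$ are $C^\infty$. A spike is an arrival at $v=v_{th}$, and $\Theta$ is defined as before.

For all $\lambda$ near $0$, we assume:

- **(H1)** $g_v>0$, $g_w<0$ and $g(v,w_1)\ge0\ge g(v,w_2)$. There are constants $v_1<0<f_0$ such that $f\ge f_0$ for $v\le v_1$.
- **(H2)** At the origin, $f=f_v=f_w=0$, $f_{vv}>0$, $f_{vv}f_{ww}<f_{vw}^2$ and $g=\lambda$.

Thus coordinates and current are centred at a transcritical singularity, and $\lambda$ is the slow drift there. For $\lambda=0$, let $r_-<r_+$ be the slopes $dv/dw$ of the two branches of $f=0$ at the origin. At the same point, set

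$$
h=\tfrac12f_{vv},\quad \kappa=-g_w,\quad a=g_v/\kappa,\quad s=r_+-r_-,\quad D=(1-ar_+)(1-ar_-).
$$

For $\lambda=0$, we also assume:

- **(H3)** $f(v,0)>0$ for $v\ne0$. For $w\neq0$, the function $f(\cdot,w)$ has a smallest zero $\ell(w)<v_{th}$, and this zero is simple.
- **(H4)** $ar_+<1$, and $w\,g(\ell(w),w)<0$ for $w\ne0$.

These conditions say that the left side of the hourglass is attracting and that its slow flow points to the neck.

Write the recovery nullcline as $w=W(v)$ and put $\mathcal I(v)=-f(v,W(v))$. This curve has a nondegenerate maximum $I_{SN}$ at a point $v_{SN}$ near $0$. Rest states are again the points of the nullcline with $v\le v_{SN}$.

Fix a post-spike state $(c,d)$, with $c<v_{th}$ and $d>0$, such that the fast equation $\dot v=f(v,d,0)$ carries $c$ to $\ell(d)$.

**Theorem 3.** *Assume (H1)–(H4) and fix an integer $N\ge2$. There are constants $C,\epsilon_0>0$ and smooth functions $v_\pm(\epsilon,\lambda)$ and $\lambda_\pm(\epsilon)$ with the following properties. Put $I_\pm=\mathcal I(v_\pm)$ and define $I_{on},I_{off}$ by (4). Then, for $0<\epsilon\le\epsilon_0$, $|\lambda|\le\epsilon_0$ and every rest state $x$:*

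1. *$|\Theta(x)-I_{on}|\le C\epsilon^N$ and $|\Theta(c,d)-I_{off}|\le C\epsilon^N$.*
2. *The difference $v_\pm-v_{SN}$ has the sign of $\pm(\lambda-\lambda_\pm)$. Moreover $I_\pm=O(\epsilon)$, and*
$$
\lambda_\pm=\frac{2\kappa^2Dr_\pm}{hs^2}\,\epsilon+O(\epsilon^2),\qquad 
I_{SN}-I_\pm=\frac{hs^2}{4\kappa^2D}(\lambda-\lambda_\pm)^2\bigl(1+O(\epsilon+|\lambda|)\bigr).
$$
3. *If $\lambda\le\lambda_+-C\epsilon^N$, then $\Theta(x)=I_{SN}$ exactly. If also $\lambda\ge\lambda_-+C\epsilon^N$, then $\Theta(c,d)=I_{SN}$ exactly.*

The table of Section 3 therefore carries over, with $\lambda,\lambda_\pm$ in place of $w_0,w_\pm$. For a fixed small $\lambda>0$, the threshold from rest tends to the transcritical current $0$ as $\epsilon\to0$. Even on the restorative side of the switch, it is the transcritical singularity that fixes the threshold over all waveforms.

**Example.** Centred at its singularity, the mirrored FitzHugh–Nagumo model of [6] reads

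$$
f=v^2-v^3/3-w^2,\qquad g=\lambda+n(v)-n(0)-w,
$$

where $n$ is a Boltzmann sigmoid with range $(0,2)$. Suppose its inflection point is positive and $k=n'(0)<1$. Hypotheses (H1)–(H3) hold with $v_{th}=2$ and $[w_1,w_2]=[-3,3]$. Hypothesis (H4) follows from $-|w|\le\ell(w)<0$ and from $0<n'\le k$ on $v\le0$. The two transitions occur at $\lambda_\pm=\pm\epsilon(1-k^2)/2+O(\epsilon^2)$.

## 5 Thresholds of a thalamocortical relay neuron

For the thalamocortical parameters of [4] (see Methods), the transitions are at $w_-\approx-0.032$ and $w_+\approx0.351$. The two published modes lie on opposite sides of the window.

| Mode | $I_{SN}$ | Rest loses stability at | $I_{on}$ | $I_{off}$ | $\eta$ |
|---|---|---|---|---|---|
| $w_0=3.2$ | $48.23$ | $47.26$ | $9.99$ | $9.99$ | $<10^{-8}$ |
| $w_0=-4$ | $75.36$ | $75.36$ | $75.36$ | $1.206$ | $<0.02$ |

In the low-calcium mode, a preceding hyperpolarization allows firing at about a fifth of the current that destabilizes rest. In the high-calcium mode, no waveform lowers the threshold, but less than two percent of the starting current sustains firing.

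The model of [4] also subtracts a nonnegative adaptation current $z$. Since our inputs are arbitrary, the statements about all inputs apply to $I-z$. In particular, with $w_0$ fixed at $-4$, the model produces no rebound spike from rest under any inhibitory current. To reproduce rebound bursts in this mode, it needs an additional mechanism, such as the slow variation of the calcium conductance that [4] leaves out.

## 6 Conclusion

Under the stated conditions, the currents that start and sustain firing in the transcritical hybrid model are determined by a parabola and two of its tangents in the $(w_0,I)$ plane. The points of tangency mark the onset of rebound and the onset of hysteresis. Near the switch, the same two thresholds appear in smooth planar models with separated time scales.

Three limits should be kept in mind. Approaching $I_{on}$ in the low-calcium mode may require a deep hyperpolarization. Steep recovery nullclines, $aq\ge1$, are not covered. Finally, Theorem 3 is local in $\lambda$, and we have not checked its hypotheses for the reduced Hodgkin–Huxley model with calcium.

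## 7 Methods

### 7.1 Inputs and solutions

Inputs are piecewise continuous and bounded on bounded intervals. Before a spike, solutions of (1) satisfy $w\le\bar w:=\max(w(0),av_{th}+w_0)$.

They cannot escape to infinity before a spike. Indeed, on a bounded time interval, $\dot v>0$ whenever $v\le-K(1+|w|)$, for $K$ large. Enlarging $K$ gives $v(t)\ge-K(1+\max_{[0,t]}|w|)$, and Gronwall's inequality then bounds $w$. For (5), the same conclusion follows from (H1).

### 7.2 Invariance

We use two standard facts.

- A linear system with locally bounded time-dependent coefficients, nonnegative off-diagonal entries and nonpositive forcing preserves the nonpositive quadrant.
- For a vector field continuous in time and locally Lipschitz in the state, a closed set is forward invariant if the field lies in its tangent cone at every boundary point (Nagumo [10]). We apply this on each interval where the input is continuous.

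### 7.3 Parameters of the thalamocortical model

The values in [4] are $a=0.1$, $b=-3$, $c=d=15$, $\epsilon=1$ and $v_{th}=100$. They give $s=\sqrt{13}$, $q\approx3.3028$, $p\approx0.3028$ and $D=0.69$.

For $w_0=-4$, one finds $(v_{off},\xi_0,A,B,\Lambda)\approx(1.09,\,19.63,\,33.51,\,68.11,\,10.5)$. For $w_0=3.2$, these values are approximately $(14.87,\,3.26,\,3.26,\,37.19,\,25.2)$. In the latter mode, the trace of the Jacobian at rest is $1.7v-10.6$, which vanishes at the current $47.26$. All numbers are evaluations of closed formulas.

## References

1. J. Adriaens, G. Drion, P. Sacré, A. Franci and G. Bainier. Excitable behaviours of a first-order high-pass neuron model. arXiv:2611.13985, 2026.
2. E. Benoît, J.-L. Callot, F. Diener and M. Diener. Chasse au canard. *Collect. Math.* 32, 1981.
3. P. De Maesschalck. Planar canards with transcritical intersections. *Acta Appl. Math.* 137:159–184, 2015.
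4. A. Franci, G. Drion, V. Seutin and R. Sepulchre. A novel phase portrait to understand neuronal excitability. arXiv:1112.2588, 2011.
5. D. B. Forger, D. Paydarfar and J. R. Clay. Optimal stimulus shapes for neuronal excitation. *PLoS Comput. Biol.* 7:e1002089, 2011.
6. A. Franci, G. Drion and R. Sepulchre. An organizing center in a planar model of neuronal excitability. *SIAM J. Appl. Dyn. Syst.* 11:1698–1722, 2012.
7. A. Franci, G. Drion, V. Seutin and R. Sepulchre. A balance equation determines a switch in neuronal excitability. *PLoS Comput. Biol.* 9:e1003040, 2013.
8. M. Krupa and P. Szmolyan. Extending slow manifolds near transcritical and pitchfork singularities. *Nonlinearity* 14:1473–1491, 2001.
9. J. Rubin, J. Signerska-Rynkowska and J. D. Touboul. Type III responses to transient inputs in hybrid nonlinear neuron models. arXiv:2007.11968, 2020.
10. M. Nagumo. Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. *Proc. Phys.-Math. Soc. Japan* 24:551–559, 1942.
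11. G. Tong and R. Sepulchre. On the minimum energy required to trigger a spike. arXiv:2611.16915, 2026.
12. T. Van Pottelbergh, G. Drion and R. Sepulchre. Robust modulation of integrate-and-fire models. *Neural Comput.* 30:987–1011, 2018.

---

# Supplementary material

## S.1 The Lotka–Volterra form

**Proof of Lemma 1.** Write $F=(v+pw)(v-qw)$ and $\delta=s\epsilon w_0+b\alpha\beta/s$. From $p+q=s$, $p-q=b$ and $pq=1$ we obtain

$$
F=(X-p\beta/s)(Y-q\alpha/s),\qquad s\dot w=\beta Y-\alpha X+\delta. \tag{S1}
$$

Hence

$$
\begin{aligned}
\dot X&=F+I+p\dot w=X(Y-\alpha)+I+\alpha\beta/s^2+p\delta/s,\\
\dot Y&=F+I-q\dot w=Y(X-\beta)+I+\alpha\beta/s^2-q\delta/s .
\end{aligned}
$$

This is (2), because $\alpha\beta=\epsilon^2D$, $1+pb=p^2$ and $1-qb=q^2$.

Intersecting the two lines with $w=av+w_0$ gives

$$
v_+=\frac{qw_0}{1-aq}-\frac{q\epsilon}s,\qquad v_-=-\frac{pw_0}{1+ap}-\frac{p\epsilon}s .
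$$

Subtracting $v_{SN}$ and substituting in $\mathcal I$ yields (3). ∎

We record two consequences. First, $\delta\mp\alpha\beta=s\epsilon(w_0-w_\pm)$. Combining (2) and (S1) therefore gives two identities of Volterra's logarithmic type:

$$
\frac{d}{dt}\Bigl(\log Y+\frac{sw}\alpha\Bigr)=\frac\beta\alpha Y+\frac{s\epsilon(w_0-w_+)}{\alpha}+\frac{I-I_+}{Y}\qquad(Y>0), \tag{S2}
$$

$$
\frac{d}{dt}\Bigl(\log X-\frac{sw}\beta\Bigr)=\frac\alpha\beta X+\frac{s\epsilon(w_--w_0)}{\beta}+\frac{I-I_-}{X}\qquad(X>0). \tag{S3}
$$

On their domains, both differentiated functions are bounded above when $v\le v_{th}$ and $w\le\bar w$. For the first, $\log Y$ grows at most logarithmically as $w\to-\infty$. For the second, $X>0$ bounds $w$ below, and $X$ is bounded above.

Second, let $E=(v_E,w_E)$ be a point of the $w$-nullcline, and put $I_E=\mathcal I(v_E)$. Its coordinates are

$$
X_E=(1+ap)(v_E-v_-),\qquad Y_E=(1-aq)(v_E-v_+).
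$$

The deviations $\xi=X-X_E$, $y=Y-Y_E$ and $u=w-w_E$ satisfy

$$
\xi=y+su,\qquad v-v_E=y+qu=\xi-pu=(q\xi+py)/s, \tag{S4}
$$

and

$$
\begin{aligned}
\dot\xi&=(Y-\alpha)\xi+X_E\,y+I-I_E,\\
\dot y&=(X-\beta)y+Y_E\,\xi+I-I_E,\\
\dot u&=\epsilon ay-\alpha u=\epsilon a\xi-\beta u .
\end{aligned} \tag{S5}
$$

## S.2 The threshold from rest

**Proof of Theorem 1(1).** Take $v_E=v_{on}$, so that $Y_E\ge0$. By (S4) and (S5),

$$
\dot y=(X-\beta+Y_E)y+sY_Eu+I-I_{on},\qquad \dot u=\epsilon ay-\alpha u .
$$

Along a given solution, this is a linear system with nonnegative off-diagonal entries. If $I\le I_{on}$, it preserves the quadrant $y\le0$, $u\le0$. Every rest state lies in this quadrant, since $Y$ and $w$ increase with $v$ along the nullcline. By (S4), $v\le v_{on}<v_{th}$ for all time. ∎

**Proof of Theorem 1(2).** Let $\nu=J-I_+$. It is positive because $I_{on}\ge I_+$.

*Every state with $Y\ge0$ spikes under $I=J$.* By (2), $Y>0$ for $t>0$. By the arithmetic–geometric mean inequality, the right side of (S2) is at least

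$$
\frac\epsilon\alpha\Bigl(s(w_0-w_+)+2\sqrt{D\nu}\Bigr).
$$

This constant is positive if $w_0\ge w_+$. If $w_0<w_+$, it is positive by (3), since then $J>I_{SN}$. A function bounded above cannot increase at this rate forever, so a spike occurs.

*Every state with sufficiently low $w$ spikes under $I=J$.* There are constants $w^\circ,w^*$ such that

$$
X-\beta=Y+s(w-w^\circ),\qquad \dot w=\epsilon aY+\alpha(w^*-w).
$$

Let $T=\pi/(2\sqrt\nu)$. Choose $\underline w$ so low that the solution of $\dot w=\alpha(w^*-w)$ starting at $\underline w$ stays below $w^\circ$ on $[0,T]$.

Start with $w\le\underline w$ and $Y<0$. While $Y<0$ and $t\le T$, comparison gives $w\le w^\circ$, and hence $\dot Y\ge Y^2+\nu$. Thus $\arctan(Y/\sqrt\nu)$ increases at rate at least $\sqrt\nu$. Unless a spike has already occurred, $Y$ reaches $0$ before time $T$, and the previous step applies.

*One pulse brings any state to $w\le\underline w$.* Suppose $w(0)>\underline w$. Choose $\underline v<v(0)$ with $a\underline v+w_0<\underline w$. Apply a constant current $-M\le J$, where $M$ exceeds the maximum of $F$ on $[\underline v,v_{th}]\times[\underline w,\bar w]$. While $w\ge\underline w$, the voltage decreases to $\underline v$ in bounded time and then stays at or below it. Hence $w$ reaches $\underline w$ in finite time. End the pulse at that time. ∎

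**Proof of Theorem 1(3).** Put $\tilde v=v-v_{SN}$, $u=w-av_{SN}-w_0$ and $e=a\tilde v-u=\dot u/\epsilon$. The linear part of $F$ at the saddle-node vanishes along the nullcline, so it equals $ke$ for some constant $k$. Therefore

$$
F+I_{SN}=ke+\tilde v^2+b\tilde vu-u^2=ke+\frac{Du^2+(2+ab)ue+e^2}{a^2},
$$

and

$$
\frac{d}{dt}\Bigl(v-\frac k\epsilon u-\frac{2+ab}{2a^2\epsilon}u^2\Bigr)\ge I-I_{SN}.
$$

Since $2+ab=(\alpha+\beta)/\epsilon>0$, the differentiated function is bounded above for $v\le v_{th}$. Integration proves the claim. ∎

**Remark 1.** Let $w_0>w_+$ and $I=I_+$. The rest state has $Y<0$, so $X=\beta$ by (2). The Jacobian has trace $Y-\alpha<0$ and determinant $-\beta Y>0$. The rest state is therefore stable for all currents near $I_+$.

**Remark 2.** For the fold equation $\dot v=v^2-w+I$, with the same recovery equation, the same pulse makes $w$ as negative as desired. Given any $J$, we can thus ensure $w\le J-1$ for a time $\pi$ after release, because $\dot w\le\epsilon(av_{th}+w_0-w)$ before a spike. Then $\dot v\ge v^2+1$ forces a spike. Hence $\Theta\equiv-\infty$.

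## S.3 The threshold from the reset point

**Proof of Theorem 2.** Take $v_E=v_{off}$. Then $X_E,Y_E\ge0$, $\xi(0)=\xi_0$ and $su(0)=B$.

We first check that $Y_E-\alpha\le\sigma$, using (3) and $w_+-w_-=2\epsilon D/s$.

- If $w_0\le w_-$, then $v_E-v_+=\epsilon+s(w_--w_0)/D$, so $Y_E-\alpha=\sigma$.
- If $w_0\ge w_-$, then $v_E-v_+\le\epsilon$, so $Y_E\le\alpha$.

*Two trapping statements.*

(a) If $I\le I_{off}$, the first two equations of (S5) preserve the quadrant $\xi\le0$, $y\le0$. By (S4), no spike occurs there. This quadrant contains every state with $\xi\le0$ and $u\ge0$.

(b) If $w_0\le w_-$, then $X_E=0$ and $\xi=X$. Suppose $\inf I>I_-$, and start from $\xi\ge0$. Then $X>0$ for $t>0$, and the right side of (S3) is at least $2\sqrt{\alpha(\inf I-I_-)/\beta}>0$. Hence a spike occurs.

Statement (a) proves part 1 when $\xi_0\le0$. Statement (b), applied after each reset, proves part 2 when $\xi_0\ge0$.

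*The remaining signs.* Let $T=\beta^{-1}\log(B/A)$, so that $A-Be^{-\beta t}\le0$ on $[0,T]$. We claim that

$$
\frac{d}{dt}|\xi|\le(A-Be^{-\beta t})|\xi|-\eta \tag{S6}
$$

as long as $t\le T$ and $0<|\xi|\le|\xi_0|$. By (S5),

$$
s\dot u=(\beta-\alpha)\xi-\beta su,\qquad 0<\beta-\alpha<\beta .
$$

In part 1 with $\xi_0>0$, this gives $su\ge Be^{-\beta t}$. Hence $y=\xi-su\le0$ and $Y-\alpha\le\sigma+y\le A-Be^{-\beta t}$. Inequality (S6) follows from (S5), since $X_Ey\le0$ and $I-I_E\le-\eta$.

In part 2 with $\xi_0<0$, it gives $su\ge Be^{-\beta t}-|\xi_0|$. Hence $Y-\alpha=\sigma+\xi-su\le A-Be^{-\beta t}$. Inequality (S6) follows from (S5), since $X_E=0$ and $I-I_E\ge\eta$.

The right side of (S6) is negative, so the bound $|\xi|\le|\xi_0|$ persists. Let $\phi(t)=\int_0^t(A-Be^{-\beta\tau})\,d\tau$. Then $\phi(T)=-\Lambda$ and $0\le-\phi'\le B-A$ on $[0,T]$. If $\xi$ had no zero on $[0,T]$, integration would give

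$$
0<e^{\Lambda}|\xi(T)|\le|\xi_0|-\eta\int_0^Te^{-\phi}\,dt\le|\xi_0|-\eta\,\frac{e^\Lambda-1}{B-A}=0 .
$$

So $\xi$ vanishes by time $T$, unless a spike occurs first.

In part 1, we have $u>0$ and $v\le v_{off}+\xi_0<v_{th}$ up to that zero. No spike intervenes, and (a) applies from then on. In part 2, either a spike has occurred or (b) produces one, and the argument repeats after each reset.

Finally, part 1 gives $\Theta(c,d)\ge I_{off}-\eta$. The upper bound follows from part 2 if $w_0\le w_-$. Otherwise $I_{off}=I_{on}$, and it follows from Theorem 1(2). ∎

**Remark 3.** Let $w_0<w_-$, $\xi_0=0$ and $I=I_-$. On the invariant line $X=0$ we have $\dot u=-\beta u$, so the reset trajectory converges to the saddle $E$. The other eigenvalue of $E$ is $\sigma>0$, and one branch of the unstable manifold lies in $X>0$. Along that branch, the right side of (S3) is at least $\sigma$, so it reaches the cutoff. The reset closes the hybrid homoclinic orbit.

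## S.4 Smooth planar models: proof of Theorem 3

Throughout this section, $\epsilon$ and $|\lambda|$ are small, and constants do not depend on them unless stated. The letter $\mu$ denotes a positive constant, which we may decrease finitely many times.

### S.4.1 Two nearly invariant curves

By (H2), the function $f(rw,w,\lambda)/w^2$ is smooth and has simple zeros $r=r_\pm$ at $w=\lambda=0$. The implicit function theorem gives two smooth branches $v=\gamma_\pm(w,\lambda)$ of $f=0$ through the origin. By $f_{vv}>0$, (H1), (H3) and compactness, there are no other zeros for $|w|\le\rho$, if $\rho$ is small.

Continue the branches along the smallest zero of $f$. Then $\gamma_+$ is defined on $U_+=[w_1,\rho]$ and $\gamma_-$ on $U_-=[-\rho,w_2]$. On these intervals,

$$
f_v(\gamma_\pm,w)=\pm w\,m_\pm(w,\lambda),
$$

with $m_\pm$ smooth and positive, and $m_\pm(0,0)=hs$.

We use the classical formal expansion of a canard [2]. It requires no division by the slow drift, so it remains regular at $\lambda=0$. Seek

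$$
\Gamma_\pm=\gamma_\pm+\sum_{j=1}^{N-1}\epsilon^j\Gamma_{\pm,j}(w,\lambda),\qquad J_\pm=\sum_{j=1}^{N-1}\epsilon^jJ_{\pm,j}(\lambda)
$$

such that the residual

$$
R_\pm(w)=f(\Gamma_\pm,w)+J_\pm-\epsilon\Gamma_\pm'\,g(\Gamma_\pm,w)
$$

is $O(\epsilon^N)$. At order $j$, the equation has the form

$$
\pm wm_\pm\Gamma_{\pm,j}+J_{\pm,j}=Q_j(w,\lambda),
$$

where $Q_j$ is smooth and determined by lower orders. It has the smooth solution $J_{\pm,j}=Q_j(0,\lambda)$ and $\Gamma_{\pm,j}=\pm(Q_j-J_{\pm,j})/(wm_\pm)$. Thus $|R_\pm|+|R_\pm'|\le C_1\epsilon^N$ on $U_\pm$, for some $C_1>0$.

Put $Y=v-\Gamma_+(w)$ and $X=v-\Gamma_-(w)$. The analogue of (2) is

$$
\dot Y=YH_+(Y,w)+I-J_++R_+(w),\qquad \dot X=XH_-(X,w)+I-J_-+R_-(w). \tag{S7}
$$

The functions $H_\pm$ are smooth in all variables and parameters. At $\epsilon=0$ they equal $f/(v-\gamma_\pm)$, with value $\pm wm_\pm$ on the branch.

By (H4), after decreasing $\rho$, the function $g(\Gamma_\pm(w),w)$ has the sign of $-w$ on $U_\pm$ when $\epsilon=\lambda=0$. Its derivative at $0$ is $-\kappa(1-ar_\pm)<0$. For small parameters it therefore has a unique zero, and it is positive below that zero and negative above. We call the corresponding point of $\Gamma_\pm$ its *foot*, and define $v_\pm$ as the voltage of the foot. Evaluating $R_\pm$ there gives

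$$
|I_\pm-J_\pm|\le C_1\epsilon^N . \tag{S8}
$$

### S.4.2 Location of the two transitions

Let $O_j$ denote terms of order at least $j$ in the small variables. We have $W(v)=av+\lambda/\kappa+O_2$, and hence

$$
\mathcal I(v)=-h\prod_\pm\bigl((1-ar_\pm)v-r_\pm\lambda/\kappa\bigr)+O_3 .
$$

So $\mathcal I$ is strictly concave on a fixed interval $[-\rho_1,\rho_1]$, and

$$
v_{SN}=\frac\lambda{2\kappa}\sum_\pm\frac{r_\pm}{1-ar_\pm}+O_2 .
$$

Since $Q_1=\gamma_\pm'\,g(\gamma_\pm,w)$, we find $\Gamma_{\pm,1}(0,0)=\mp\kappa r_\pm(1-ar_\pm)/(hs)$. Solving $v_\pm=\Gamma_\pm(W(v_\pm))$ gives

$$
v_\pm=\frac{r_\pm\lambda}{\kappa(1-ar_\pm)}\mp\frac{\kappa r_\pm\epsilon}{hs}+O_2 ,
$$

and therefore

$$
v_\pm-v_{SN}=\pm\frac{s}{2\kappa D}\Bigl(\lambda-\frac{2\kappa^2Dr_\pm}{hs^2}\epsilon\Bigr)+O_2 .
$$

The implicit function theorem defines $\lambda_\pm(\epsilon)$ by $v_\pm=v_{SN}$, and then

$$
v_\pm-v_{SN}=\pm\frac s{2\kappa D}(\lambda-\lambda_\pm)\bigl(1+O(\epsilon+|\lambda|)\bigr). \tag{S9}
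$$

Between $v_{SN}$ and $v_\pm$ we have $\mathcal I''=-2hD+O(\epsilon+|\lambda|)$. Taylor's formula gives the stated expression for $I_{SN}-I_\pm$, and (S8) gives $I_\pm=O(\epsilon)$. This proves part 2.

### S.4.3 Lower bounds

Let $C_2$ be a large constant, chosen before the final choice of $\epsilon_0$. Let $E$ be the point of the recovery nullcline with voltage

$$
v_E=\max(v_{SN},\,v_++C_2\epsilon^N)
$$

for the problem from rest, and

$$
v_E=\max(v_{SN},\,v_++C_2\epsilon^N,\,v_-+C_2\epsilon^N)
$$

for the problem from $(c,d)$. Near the origin, $X$ and $Y$ increase with $v$ along the nullcline at rates bounded away from zero. Hence $Y_E\ge\mu C_2\epsilon^N$ in both problems, and $X_E\ge\mu C_2\epsilon^N$ in the second. Let the input satisfy $I\le I_E:=\mathcal I(v_E)$.

*The barrier from rest.* For $w_1\le w\le w_E$,

$$
H_+(Y_E,w)-H_+(Y_E,w_E)\le-\mu|w-w_E| .
$$

Near $w=0$, this holds because $\partial_wH_+$ is close to $hs$. Away from $0$, it holds because $H_+$ is negative and bounded away from zero, while $H_+(Y_E,w_E)$ is small.

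Now $\dot Y=0$ at $E$ when $I=I_E$. Subtracting this relation from (S7), we obtain on the arc $\{Y=Y_E,\ w\le w_E\}$

$$
\dot Y\le(C_1\epsilon^N-\mu Y_E)|w-w_E|+I-I_E\le0,
$$

provided $C_2$ is large. On the half-line $w=w_E$, $v<v_E$, we have $\dot w<0$. At $E$, the field is $(I-I_E,0)$, which is zero or points along that half-line. By (H1) and Nagumo's theorem, the set

$$
\Omega_{on}=\{w\le w_E,\ Y\le Y_E\}
$$

is invariant. By (H3), it does not meet $v=v_{th}$.

Every rest state lies in $\Omega_{on}$. It has $w\le w_E$ because $W$ is increasing. Near the origin, $Y\le Y_E$ by monotonicity along the nullcline. Below the foot, $g(\Gamma_+(w),w)>0=g(v,w)$ forces $Y<0$. Hence $\Theta(x)\ge I_E$.

*The barrier after a spike.* In the second problem, the same estimate for $H_-$ gives $\dot X\le0$ on $\{X=X_E,\ w\ge w_E\}$. Therefore

$$
\Omega_{off}=\Omega_{on}\cup\{w\ge w_E,\ X\le X_E\}
$$

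is invariant and does not meet the cutoff.

It remains to consider the case $(c,d)\notin\Omega_{off}$, that is, $X(c,d)>X_E$. By the choice of $(c,d)$, we have $H_-\le-\mu$ on a fixed neighbourhood of the horizontal segment joining $(c,d)$ to $(\ell(d),d)$. Since $H_-(X_E,w_E)$ is small,

$$
I_E-J_-=-X_EH_-(X_E,w_E)-R_-(w_E)\le\tfrac14\mu X_E+C_1\epsilon^N .
$$

For $C_2$ large, (S7) then gives $\dot X\le-\mu X/2$ in that neighbourhood, as long as $X\ge X_E$. So $X$ reaches $X_E$ in time $O(\log(1/\epsilon))$. Meanwhile $w$ moves by $O(\epsilon\log(1/\epsilon))$. The trajectory thus stays in the neighbourhood, with $v\le c+o(1)<v_{th}$, and enters $\Omega_{off}$ without a spike. Hence $\Theta(c,d)\ge I_E$.

In the two problems, $I_E$ equals $I_{on}+O(\epsilon^N)$ and $I_{off}+O(\epsilon^N)$, respectively. Under the conditions of part 3, with $C$ large, (S9) gives $v_E=v_{SN}$, so that $I_E=I_{SN}$ exactly.

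### S.4.4 Upper bounds

As in [11], we prescribe the voltage and recover the input from $I=\dot v-f$. It suffices to consider ceilings $J$ close to $0$. We combine three moves.

*Clamp.* From any state, $v$ can be brought to $v_1$ and held there with $I\le-f_0/2$. If $v>v_1$, impose a fast decrease. If $v<v_1$, apply $I=-f_0/2$. Holding $v=v_1$ requires $I=-f\le-f_0$. Under the clamp, $w$ converges to $W(v_1)$, which is negative and bounded away from zero.

*Ramp.* Decrease $\rho_1$ so that $|W(\rho_1)|<\rho$ and $\gamma_\pm(W(\rho_1))<\rho_1$. This is possible because $ar_\pm<1$. Then $f\ge\mu$ near the segment $[\rho_1,v_{th}]\times\{W(\rho_1)\}$.

Let $v_1\le v^\circ<\rho_1$ and $J>\max_{[v^\circ,\rho_1]}\mathcal I$. Fix $\epsilon$, start close to $(v^\circ,W(v^\circ))$, and impose $\dot v=\theta>0$. Since $g_w<0$,

$$
\frac{d}{dt}|w-W(v)|\le-\epsilon\mu|w-W(v)|+\theta\max|W'| .
$$

If $\theta$ and the initial distance are small enough, the input $\theta-f$ stays below $J$ until $v=\rho_1$. Then apply $I=J$. The voltage reaches $v_{th}$ in time $O(1)$, during which $w$ moves by $O(\epsilon)$.

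On $[v_1,-\rho_1]$, (H4) places the nullcline strictly to the left of $\ell$. So $\mathcal I$ is negative and bounded away from zero there, and $\max_{[v_1,\rho_1]}\mathcal I=I_{SN}$. A clamp followed by a ramp therefore gives $\Theta\le I_{SN}$ at every state. With the lower bounds, this proves part 3.

*Follow a canard.* Let

$$
M_\pm=\mathcal I(\max(v_{SN},v_\pm))=\max_{[v_\pm,\rho_1]}\mathcal I ,
$$

and take $J>M_++3C_1\epsilon^N$. By (S8), $J>J_++2C_1\epsilon^N$.

From any state, clamp until $w\le W(v_1)/2$, and then apply $I=J$. The voltage stays at or above $v_1$. While $Y\le0$ and $w\le W(v_1)/4$, we have $H_+\le-\mu$, and (S7) gives

$$
\dot Y\ge\mu|Y|+C_1\epsilon^N .
$$

So $Y$ reaches $0$ in time $O(\log(1/\epsilon))$, before $w$ can leave this range. From then on, apply $I=J_+-R_+(w)<J$. This keeps the state on $\Gamma_+$, where it converges to the foot. Once it is close enough, a ramp with $v^\circ=v_+$ produces a spike. Hence, at every state,

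$$
\Theta\le M_++3C_1\epsilon^N=I_{on}+3C_1\epsilon^N .
$$

From $(c,d)$ there is a second route. Bring $v$ to $v_1$ in time $O(1)$, so that $w=d+O(\epsilon)$. Then apply a current $J>M_-+3C_1\epsilon^N$. The same argument, with $X$ in place of $Y$, brings the state onto $\Gamma_-$, along it towards its foot, and then to a spike. Since $\mathcal I$ decreases on $[v_{SN},\rho_1]$,

$$
\Theta(c,d)\le\min(M_+,M_-)+3C_1\epsilon^N=I_{off}+3C_1\epsilon^N .
$$

With the lower bounds, this proves part 1 and completes the proof of Theorem 3. ∎
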